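# Optimal guaranteed recognition in mirrored networks of Kuramoto-type oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mirrored oscillator network of Heger and Krischer stores $M$ binary patterns of $N$ pixels. Its known recognition criterion covers fewer than $N/(2M)$ erroneous pixels. We prove that the same averaged dynamics corrects every set of $(1/4-o(1))N$ errors, the limit for any decoder, if the input is applied as a weak perturbation of an unbiased state. More generally, the network returns the nearest stored pattern for every input whose largest overlap leads by a small gap. The guarantee is deterministic under a discrepancy condition on the patterns. For many random patterns it gives exact recognition up to the error-free capacity $N/(2\log N)$, and recognition with a small residual error at linear load.

## I. Introduction

An autoassociative memory should map a defective input onto the most similar stored pattern. In a dynamical memory [2], success depends on the basins of attraction and on how the input is turned into an initial condition. Hebbian networks have spurious attractors [3], so stability of the stored patterns does not ensure recognition.

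Heger and Krischer [1] introduced MONACO, an architecture of two mirrored oscillator networks. For its averaged dynamics they showed that $n^f$ erroneous pixels are always corrected if

$$n^f<\frac{N-\Sigma_{\max}}{2M}-\frac14 . \tag{1}$$

Here $\Sigma_{\max}$ is the largest sum of absolute scalar products of one pattern with all the others. This criterion has two limitations:

- The guaranteed fraction of errors decays like $1/M$, although nearly orthogonal patterns leave room for a fraction $1/4$.
- For random patterns, $\Sigma_{\max}$ is of order $M\sqrt N$. The criterion is therefore empty for $M\gg\sqrt N$, far below capacity.

For the discrete Hopfield model, Komlós and Paturi [5] proved that $0.024N$ arbitrary errors are corrected when $M<N/(4\log N)$. For oscillators, basin estimates are known for the second-harmonic network of [7] with two memories [8], and for non-Hebbian honeycomb networks [9].

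Here we remove both limitations without changing the network. The argument in [1] asks the correct overlap to exceed the *sum* of the other absolute overlaps. We show that it only has to exceed their *maximum* by a small gap (Theorem 1). This requires a weak initialization, since a saturated one can fail just above $N/6$ errors.

Section II describes the model and the initializations, and Sec. III analyzes the dynamics. Section IV proves the recognition criteria, and Sec. V shows their limits. We compare with earlier work in Sec. VI and conclude in Sec. VII.

## II. Architecture and initialization

### A. Dynamics

The patterns are $\xi^1,\dots,\xi^M\in\{\pm1\}^N$, and $\xi_i=(\xi_i^1,\dots,\xi_i^M)$. For pixel vectors we write $\langle f\rangle=N^{-1}\sum_i f_i$ and $\|f\|=\langle f^2\rangle^{1/2}$. On $\mathbb R^M$, $|\cdot|$ is the Euclidean norm, $|\cdot|_\nu$ is the $\ell^\nu$ norm, and $z_\perp=(z_2,\dots,z_M)$. The letters $c,C$ denote positive absolute constants. For vectors, $O(\cdot)$ refers to the Euclidean norm.

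Let $x_i=\cos\Delta\vartheta_i$, where $\Delta\vartheta_i$ is the phase difference of the $i$-th oscillator pair. With time in units of the inverse coupling strength, the averaged dynamics of [1] is

$$\dot x_i=(1-x_i^2)(Wx)_i,\qquad (Wx)_i=\xi_i\cdot\langle\xi x\rangle-\frac{M}{2N}x_i . \tag{2}$$

Binary states are fixed points, so we start in the open cube. There $u=\operatorname{artanh}x$ satisfies $\dot u=Wx$.

An input is a vector $s\in[-1,1]^N$, with $s_i=0$ for a missing pixel. Its overlaps are $p=\langle\xi s\rangle$. We take $\xi^1$ as the target. The results apply equally to every $\pm\xi^j$, with the same initializations.

### B. Patterns

Let $\eta$ be uniform on $\{\pm1\}^M$. For unit vectors $v,q$, write $U=v\cdot\xi_i$ and $V=q\cdot\xi_i$ inside pixel averages, and $U=v\cdot\eta$ and $V=q\cdot\eta$ inside expectations.

The patterns have **discrepancy** $\delta\in[\sqrt{M/N},1/2]$ if $|\langle f\rangle-\mathbb Ef|\le\delta$ for all test functions

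$$f=U^2,\qquad f=|U|\,1_{|V|\le y},\qquad f=U\operatorname{sgn}(V)\,1_{|V|>y}\qquad(y\ge0).$$

The target has a **stability margin** if

$$\kappa_i:=\xi_i^1(W\xi^1)_i\ge\delta^{1/2}\quad\text{for all }i. \tag{3}$$

Let $\rho(t)=\langle1-\xi^1x(t)\rangle/2$ be the error fraction. We say that $\xi^1$ is **recognized** if both of the following hold:

- $\rho(t)\le C_0\delta^2$ for all large $t$, with the absolute constant $C_0$ of Lemma 5;
- $x(t)\to\xi^1$ whenever (3) holds.

**Proposition 1.** *Let the pattern entries be independent uniform signs and $M/N\le c$. With probability at least $1-C/M$, the patterns have discrepancy $\delta=C\sqrt{M/N}$. If $M\le(1-\varepsilon)N/(2\log N)$ with fixed $\varepsilon>0$, then (3) holds for this $\delta$ with probability tending to one. With $4\log N$ in place of $2\log N$, it holds for all patterns simultaneously.*

The proof is in Appendix C.

### C. Initial conditions

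In [1], the input is written by a strong pulse $\Delta\dot\vartheta_i=-Es_i\sin\Delta\vartheta_i$. A pulse of duration $T$ adds $ETs$ to $u$. We use weak pulses, governed by a small parameter $\gamma$, on top of one of two states.

**(R) Fixed rest state.** Set

$$u(0)=\delta\Big(M^{-1/2}\sum_{j}\xi^j+\gamma s\Big).$$

**(P) Random phases.** Before the pulse, the phase differences $\vartheta_i$ are independent and uniform. With $\zeta_i=\operatorname{artanh}\cos\vartheta_i$, set

$$u(0)=\zeta+\gamma\sqrt{M/N}\,s .$$

## III. Analysis of the dynamics

From now on $\delta$ is below a sufficiently small absolute constant, and

$$R=\log(1/\delta),\qquad \omega=\delta^{3/7}.$$

### A. Reduction to the overlaps

Put $Q(t)=\int_0^t\langle\xi x\rangle\,dt'$, $\sigma=|Q|$, $q=Q/\sigma$ and $u^0=u(0)$. Integrating (2) gives

$$u_i=u_i^0+\xi_i\cdot Q-w_i,\qquad w_i=\frac{M}{2N}\int_0^t x_i,\qquad |w_i|\le\frac{\delta^2t}{2}. \tag{4}$$

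Define $F(Q)=\mathbb E[\eta\tanh(\eta\cdot Q)]$. Let $V_y$ denote $V$ clipped to $[-y,y]$.

**Lemma 1.** *We have $|\langle\xi f\rangle|\le2\|f\|$ for every pixel vector $f$, and*

$$\|V-V_y\|^2\le Ce^{-y^2/4}+(1+y)\delta,\qquad \|V-V_R\|\le C\delta^{0.45}, \tag{5}$$

$$|\langle\xi\tanh(\xi\cdot Q)\rangle-F(Q)|\le C\delta^{0.45}\min(1,|Q|). \tag{6}$$

*Proof.* The test function $U^2$ shows that $G=\langle\xi\xi^{\mathsf T}\rangle$ is within $\delta$ of the identity in operator norm. This gives the first claim.

An odd Lipschitz function satisfies $f(V)=\int_0^\infty f'(y)\operatorname{sgn}(V)1_{|V|>y}\,dy$. Hence

$$|\langle Uf(V)\rangle-\mathbb EUf(V)|\le\delta\int_0^\infty|f'|. \tag{7}$$

Now $(V-V_y)^2\le V^2-VV_y$. By (7), the pixel average of the right side exceeds its expectation by at most $(1+y)\delta$. Hoeffding's inequality bounds that expectation by $Ce^{-y^2/4}$, which proves (5).

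For $|Q|\ge1$, (6) follows from (7). For $|Q|<1$, apply (7) to $\tanh(|Q|V_R)$, and use (5) and its analogue for $\mathbb E$ to remove the clipping. ∎

Let $m^0=\langle\xi\tanh u^0\rangle$. We call the start **admissible** if $\|u^0\|\le2$, $\delta^{3/2}\le|m^0|\le\omega$, and, for some $\beta\in\{1/2,1\}$ and all $|Q|\le\omega^{-2}$,

$$|\langle\xi\tanh(u^0+\xi\cdot Q)\rangle-m^0-F(\beta Q)|\le\omega\min(1,|m^0|+|Q|). \tag{8}$$

Appendix B verifies this for (R) and (P).

### B. The averaged field

There is a symmetric logistic variable $\Theta$ with $\tanh(\beta h)=\mathbb E\operatorname{sgn}(h+\Theta)$. Thus $F$ is an average of the vectors estimated in the next lemma, which is proved in Appendix A. It holds in any dimension.

**Lemma 2.** *Let $|q|=1$, $|v|\le1$ and $\phi(k)=\prod_j\cos(kq_j)$. Suppose that $1\le k_0\le1/|q|_\infty$, that $T\ge2k_0$, and that $\sum_j\sin^2(kq_j)\ge k^2/4$ for $0\le k\le T$. Then, for every interval $I$ and real $\theta$,*

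$$\mathbb E(1+U^2)1_{V\in I}\le C(|I|+1/T), \tag{9}$$

$$\mathbb E\,\eta\operatorname{sgn}(V+\theta)=\frac2\pi\int_0^{k_0}\cos(k\theta)\phi(k)\big(\tan(kq_j)\big)_j\frac{dk}{k}+O\big(T^{-1}+e^{-k_0^2/16}\big). \tag{10}$$

*For an arbitrary unit vector $q$, with $b=|q|_3$ and $\varphi$ the standard normal density,*

$$\mathbb E(1+U^2)1_{V\in I}\le C(|I|+b^3),\qquad \mathbb E\,\eta\operatorname{sgn}(V+\theta)=2\varphi(\theta)q+O(b^3). \tag{11}$$

### C. Growth out of the initial state

Let $\sigma_0$ be a large absolute constant, fixed in Sec. IV A.

**Lemma 3.** *For an admissible start, $\sigma$ first reaches $\sigma_0$ at a time $t_0\le CR$. With $\hat m=m^0/|m^0|$, the vector $Q(t_0)$ is a positive multiple of*

$$(c_j\hat m_j)_j+O(\delta^{2/5}),\qquad |\log c_j|\le C|\hat m|_\infty^2 .$$

*Proof.* Consider times $t\le R^2$ before $\sigma$ exceeds $\sigma_0$. Let $A(h)=\tanh(\beta h)$. Averaging over $\eta_j$ gives $F_j(\beta Q)=\lambda_jQ_j$, where

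$$\lambda_j=\frac12\int_{-1}^1\mathbb EA'\Big(\sum_{l\ne j}\eta_lQ_l+yQ_j\Big)dy .$$

Put $\lambda=\mathbb EA'(\eta\cdot Q)$. Chebyshev's inequality gives $c\le\lambda,\lambda_j\le1$, and Taylor's formula gives $|\lambda_j-\lambda|\le CQ_j^2$. By (4) and (8),

$$\dot Q_j=m_j^0+\lambda_jQ_j+e_j,\qquad |e|\le2\omega(|m^0|+\sigma).$$

Hence $\dot\sigma\ge c\sigma-2|m^0|$. Once $\sigma$ exceeds a constant multiple of $|m^0|$, it grows exponentially. Therefore $\int\sigma^2dt\le C|m^0|^2R^2+C\le C$.

Define $\Lambda$ by $\dot\Lambda=|m^0|+\lambda\Lambda$ and $\Lambda(0)=0$. Put $\bar\Lambda=\Lambda+|m^0|$, so that $(\log\bar\Lambda)^{\boldsymbol\cdot}\ge\lambda$. Variation of constants gives

$$Q_j=\Lambda c_j\hat m_j+d_j,\qquad |\log c_j|\le C\int_0^t|Q|_\infty^2\le C,\qquad |d|\le C\omega\bar\Lambda\int_0^t\Big(1+\frac{\sigma}{\bar\Lambda}\Big).$$

Gronwall's inequality yields $\sigma\le C\bar\Lambda$, and then $|d|\le C\omega R^2\bar\Lambda\le C\delta^{2/5}\bar\Lambda$.

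Since $\bar\Lambda\ge\delta^{3/2}e^{ct}$, the level $\sigma_0$ is reached by time $CR<R^2$. At that time $\Lambda\asymp\bar\Lambda\asymp1$. Finally, $|Q|_\infty\le C\bar\Lambda(|\hat m|_\infty+\delta^{2/5})$ and $\bar\Lambda$ grows exponentially. Thus $|\log c_j|\le C(|\hat m|_\infty^2+\delta^{4/5})$, and the second term can be absorbed in the error. ∎

**Lemma 4.** *For an admissible start and all $t\ge t_0$, we have $1/2\le\dot\sigma\le2$, $|w_i|\le\delta^{3/2}\sigma$, and*

$$|\dot Q-F(\beta Q)|\le C\omega+2\sup_{|v|=1}\mathbb E|U|1_{|V|\le3\omega}. \tag{12}$$

*Proof.* The bound $\dot\sigma\le2$ follows from Lemma 1. For the lower bound, use $h\tanh(h+y)\ge|h|-1-2|y|$. Also $\mathbb E|V|\ge3^{-1/2}$, because $\mathbb EV^4\le3$. As long as $\sigma\ge\sigma_0$ and $|w_i|\le\delta^{3/2}\sigma$,

$$\dot\sigma=\langle Vx\rangle\ge3^{-1/2}-\delta-5/\sigma_0-2\delta^{3/2}\ge1/2 .$$

Then $t\le t_0+2\sigma$, and (4) gives $|w_i|<\delta^{3/2}\sigma$. By continuity these bounds hold for all $t\ge t_0$.

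If $\sigma\le\omega^{-2}$, then $|w_i|\le\omega$ and (12) follows from (8).

If $\sigma>\omega^{-2}$, compare $x_i$ with $\tanh(\beta\xi_i\cdot Q)$. They differ by at most $\omega$ unless $|u_i^0|>1/\omega$ or $|V_i|\le3\omega$. Pixels of the first kind have density at most $4\omega^2$, so they contribute $O(\omega)$. Pixels of the second kind contribute at most $2\sup_v\langle|U|1_{|V|\le3\omega}\rangle$. The discrepancy bound and (6) finish the proof. ∎

### D. Intuitive explanation

Both initializations give the state a small overlap with every stored pattern. Together these overlaps act as Gaussian noise in the local field, which suppresses spurious mixtures. After rescaling, the overlaps then compete according to $z_j'\approx z_j^3$. Under this equation the largest coordinate becomes dominant while all others remain small.

## IV. Basins of attraction and guaranteed recognition

### A. Lower bounds on the basins

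We work backwards from the target in three steps:

1. A ball of fixed radius around $\xi^1$ leads to recognition.
2. A cone defined by the $\ell^3$ norm leads into this ball.
3. A gap between the two largest input overlaps leads into this cone.

#### 1. A ball around the target

**Lemma 5.** *There are absolute constants $\rho_1,C_0>0$ such that every trajectory in the open cube with $\rho\le\rho_1$ at some time recognizes $\xi^1$.*

*Proof.* Multiply $\xi_i$ and $x_i$ by $\xi_i^1$. This preserves (2) and the test functions, so we may assume $\xi^1=\mathbf1$. Put $y=(1-x)/2$. Then $\rho=\langle y\rangle$ and $\|y\|^2\le\rho$.

The vector $\kappa=W\mathbf1$ satisfies $\|\kappa-\mathbf 1\|\le3\delta$, so $|\langle y\kappa\rangle-\rho|\le3\delta\sqrt\rho$. Clipping $U$ at a level $k$ and using (5) gives

$$-\delta^2\rho\le\langle yWy\rangle\le|\langle\xi y\rangle|^2\le2\rho\big(k^2\rho+Ce^{-k^2/4}+(1+k)\delta\big). \tag{13}$$

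For a large fixed $k$, the right side is at most $\rho/8$ whenever $\rho\le\rho_0$, with $\rho_0$ an absolute constant.

The energy

$$\mathcal U=\tfrac12\big(\langle\kappa\rangle-\langle xWx\rangle\big)=2\langle y\kappa\rangle-2\langle yWy\rangle$$

does not increase along (2). For $\rho\le\rho_0$ it lies between $\rho-C\delta^2$ and $3\rho+C\delta^2$. A trajectory with $\rho\le\rho_1:=\rho_0/4$ therefore never reaches $\rho_0$. Along it,

$$\frac{d}{dt}\langle\log(1+x)\rangle=2\langle y\kappa\rangle-4\langle yWy\rangle\ge\rho-C\delta^2. \tag{14}$$

Since $\langle\log(1+x)\rangle\le\log2$, at some time $\rho\le2C\delta^2$. The energy bounds then keep $\rho\le C_0\delta^2$.

From that time on, (13) with $k=R$ gives $\langle yWy\rangle\le C\delta^{0.9}\rho$. Under (3), the derivative in (14) is then at least $\delta^{1/2}\rho$. Thus $\rho$ is integrable. It is also Lipschitz, so $\rho\to0$. ∎

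#### 2. A cone of growing projection

**Lemma 6.** *There is an absolute constant $K_1$ with the following property. If the start is admissible and*

$$Q_1\ge K_1\big(|Q_\perp|_3+\omega^{1/3}\sigma\big)$$

*at some time $t\ge t_0$, then $\xi^1$ is recognized.*

*Proof.* Put $\sigma_\perp=|Q_\perp|$ and $r=Q_1/\sigma_\perp$.

Suppose first that $r\ge r_1\ge1$. By Chebyshev's inequality, all but a fraction $C/r_1^2+C/\sigma_0^2$ of the pixels satisfy $|(\xi_i)_\perp\cdot Q_\perp|\le Q_1/2$ and $|u_i^0|\le\sigma/16$. For these pixels, (4) and Lemma 4 give $\xi_i^1u_i\ge\sigma_0/8$. Fix $r_1$, and then $\sigma_0$, so large that this forces $\rho\le\rho_1$. By Lemma 5, it remains to reach $r=r_1$.

While $0<r\le r_1$, we have $\sigma_\perp\asymp\sigma$. Put $\hat q=Q_\perp/\sigma_\perp$ and $b=|\hat q|_3+\omega^{1/3}$. With $\Phi$ the standard normal distribution function, let

$$H(y)=\mathbb E\big[2\Phi(y+\Theta/\sigma_\perp)-1\big].$$

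Condition on $\eta_1$. The Berry–Esseen theorem bounds the normal approximation error for $\hat q\cdot\eta_\perp$ by $C|\hat q|_3^3$. Together with (11) and (12), it gives

$$\dot Q_1=H(r)+O(b^3),\qquad \dot Q_\perp=H_y(r)\,\hat q+O(b^3).$$

The function $H$ is odd, and $-H_{yy}(y)=2y\varphi(y)+O(|y|/\sigma_\perp)$. For sufficiently large $\sigma_0$, therefore,

$$H(r)-rH_y(r)=-\int_0^r yH_{yy}(y)\,dy\asymp r^3 .$$

Let primes denote derivatives in the time $d\tau=dt/\sigma_\perp$. Then $\hat q'=O(b^3)$. Since $|\cdot|_3\le|\cdot|$, we obtain

$$cr^3-Cb^3\le r'\le Cr^3+Cb^3,\qquad |b'|\le Cb^3. \tag{15}$$

If $b\le r/K_1$ with $K_1$ large, then $r'\ge cr^3/2$ and $(\log(b/r))'<0$. The condition therefore persists, and $r$ reaches $r_1$ in finite time $\tau$. By Lemma 4, $d\tau\asymp d\log\sigma$, so this is also a finite time $t$. ∎

#### 3. Competition between the overlaps

**Lemma 7.** *Let $\gamma$ be sufficiently small, $\delta\le\gamma^{25}$, and $p_1\ge|p_\perp|_\infty+\gamma$. Suppose that the start is admissible and that $m^0$ is a positive multiple of*

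$$g+\gamma p+O(\delta^{2/5}),\qquad\text{where } 1\le|g|\le2,\quad |g|_\infty\le\gamma^{10}. \tag{16}$$

*Then $\xi^1$ is recognized.*

*Proof.* We have $|p|\le2$, $|p|_\infty\le1$ and $\omega\le\delta^{2/5}\le\gamma^{10}$. By Lemma 3, $Q(t_0)=\Lambda z$ with $\Lambda>0$ and

$$|z-g-\gamma p|_\infty\le C\gamma^3,\qquad |z-g|\le C\gamma .$$

We continue the decomposition $Q=\Lambda z$, with $\Lambda(t)$ specified below, until $|z-g|=1/4$ or $|z|_\infty=\gamma^{1/10}$.

*The field during this stage.* Coordinates with $|z_j|>2\gamma^{10}$ satisfy $|z_j|\le2|z_j-g_j|$. Their squares therefore sum to at most $1/4$. Since $|z|\ge3/4$, the other coordinates carry at least $5/9$ of $|z|^2$.

As $\sin^2y\ge y^2/2$ for $|y|\le1$, Lemma 2 applies to $q=z/|z|$ with $T=\gamma^{-10}/3$ and $k_0=\gamma^{-1/10}/2$. For $k\le k_0$ we have $e^{-k^2}\le\phi(k)\le e^{-k^2/2}$.

Average (10) over $\theta=\Theta/\sigma$, expand the tangent, and use (9) in (12). This gives

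$$\dot Q_j=\lambda q_j+\nu q_j^3\big(1+O(q_j^2)\big)+e_j,\qquad |e|\le C\gamma^{10}.$$

The scalars $\lambda$ and $\nu$ do not depend on $j$, and

$$\nu=\frac{2}{3\pi}\int_0^{k_0}\mathbb E\cos(k\Theta/\sigma)\,\phi(k)k^2\,dk .$$

Since $\mathbb E\cos(k\Theta/\sigma)=1+O(k^2/\sigma_0^2)$, we have $\nu\asymp1$ if $\sigma_0$ was chosen large enough.

Set $\dot\Lambda/\Lambda=\lambda/\sigma$ and $d\tau=\nu\,dt/(\sigma|z|^2)$. Then

$$z_j'=\ell_jz_j+\tilde e_j,\qquad \ell_j=z_j^2\big(1+O(z_j^2)\big),\qquad |\tilde e|\le C\gamma^{10}. \tag{17}$$

*The leading coordinate.* Write $X=z_1$. Its initial value satisfies $3\gamma^2/4\le X_0\le2\gamma$. The error in (17) is thus $O(X^5)$, and

$$X'=X^3\big(1+O(X^2)\big).$$

So $X$ increases, and the stage ends by $\tau\le C\gamma^{-4}$. Since $d\tau\asymp d\log\sigma$, this is a finite time $t$.

*The other coordinates.* Let $Y$ solve

$$Y'=Y^3+C_1Y^5,\qquad Y_0=X_0-\gamma^2/2\ge X_0/3 .$$

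Initially $|z_\perp|_\infty<Y_0$, by the gap. Because $Y\ge\gamma^2/4$, a large constant $C_1$ makes $Y$ a barrier for (17). Thus $|z_j|\le Y$ and $\ell_j\le Y'/Y$ for all $j\ge2$.

As long as $Y\le X$, we have $(Y^{-2}-X^{-2})'=O(X^2)=O(X'/X)$. Consequently

$$Y^{-2}-X^{-2}\ge\frac{\gamma^2}{X_0^3}-C\log\frac1\gamma\ge\frac{\gamma^2}{2X_0^3},$$

where we used $\gamma^2/X_0^3\ge1/(8\gamma)$. Hence $Y<X$ throughout, and

$$Y\le4\gamma^{1/2},\qquad Y/Y_0\le6\gamma^{-1/2}. \tag{18}$$

*The end of the stage.* The vector $y=z_\perp-g_\perp$ satisfies $y_j'=\ell_jy_j+\ell_jg_j+\tilde e_j$. Also $|(\ell_jg_j)_j|\le2\gamma^{10}|z|^2$. Therefore $|y|'\le(Y'/Y)|y|+C\gamma^{10}$, and (18) gives

$$|y|\le C\gamma^{-1/2}\big(\gamma+\gamma^{10}\gamma^{-4}\big)\le C\gamma^{1/2}.$$

Since $|z_1-g_1|\le2\gamma^{1/10}$, the distance $|z-g|$ stays below $1/4$. The stage thus ends with $z_1=\gamma^{1/10}$. At that time

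$$|z_\perp|_3\le(Y|z|^2)^{1/3}\le C\gamma^{1/6},\qquad \omega^{1/3}\le\gamma^3 .$$

For small $\gamma$, Lemma 6 applies. ∎

### B. Guaranteed recognition

**Theorem 1.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$, and let $M\ge\gamma^{-25}$ patterns have discrepancy $\delta\le\gamma^{25}$. Let $s\in[-1,1]^N$ be any input with*

$$\boxed{\,p_1\ge\max_{j\ge2}|p_j|+\gamma\,}. \tag{19}$$

*(a) With initialization (R), the pattern $\xi^1$ is recognized.*

*(b) If also $\delta\le(M/N)^{2/5}$, then with initialization (P) it is recognized with probability at least $1-C/M$ over the phases.*

*Proof.* Appendix B verifies admissibility and (16) in both cases. Apply Lemma 7. ∎

Part (a) involves no randomness, so the input may be chosen with full knowledge of the patterns and the rest state. In part (b), the input may depend on the patterns but not on the phases.

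**Corollary 1.** *Under the assumptions of Theorem 1 on the patterns, its conclusions hold for every copy of $\xi^1$ with $n^f$ wrong and $n^e$ missing pixels such that*

$$\boxed{\,2n^f+n^e\le\big(\tfrac12-\gamma\big)N\,}. \tag{20}$$

*Proof.* Put $d=(2n^f+n^e)/N$. Then $p_1=1-d$, and $|p_j|\le\delta+d$ for $j\ge2$. The gap is at least $2\gamma-\delta\ge\gamma$. ∎

For random patterns with $M\to\infty$ and $M/N\to0$, Proposition 1 permits $\gamma=(\delta+1/M)^{1/25}\to0$. In particular, suppose $M\le(1-\varepsilon)N/(2\log N)$. Then, with probability tending to one over the patterns, initialization (R) corrects **every** set of at most $(1/4-\gamma/2)N$ errors in $\xi^1$ exactly.

A weak pulse without any rest state gives an intermediate criterion.

**Theorem 2.** *There is an absolute constant $K$ such that, for patterns of discrepancy $\delta$ and binary $s$, the start $u(0)=\delta s$ recognizes $\xi^1$ whenever*

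$$\boxed{\,p_1\ge K\big(|p_\perp|_3+\delta^{1/7}\big)\,}. \tag{21}$$

*For no $K$ can the exponent $3$ be replaced by a larger one.*

*Proof.* Since $p_1\le1$, (21) forces $\delta$ to be small when $K$ is large. The start is admissible by Appendix B, and $m^0=\tanh(\delta)p$. By Lemma 3, $Q(t_0)$ is a positive multiple of $(c_jp_j)_j+O(\delta^{2/5})$ with $c_j\asymp1$. Lemma 6 therefore applies for large $K$. The last assertion is proved in Sec. V D. ∎

## V. Limits of the criteria

### A. The fraction 1/4 is optimal

Two patterns of discrepancy $\delta$ differ in at most $(1+\delta)N/2$ pixels. An input halfway between them cannot be decoded as both. Thus no decoder corrects all sets of $\lceil(1+\delta)N/4\rceil$ errors, and (20) is optimal up to the term $\gamma N$.

### B. Pairwise overlaps do not suffice

Take the $\xi_i$ to be the rows of a Hadamard matrix, each repeated $N/M$ times. Then $\Sigma_{\max}=0$, and (2) splits into $M$ independent blocks. Reversing one block is a symmetry of the dynamics, so errors in half a block cannot always be corrected. Going substantially beyond (1) therefore requires more information on the patterns than their scalar products.

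### C. A saturated pulse fails above N/6

Let every sign vector occur equally often among the $\xi_i$, with $N$ large, and normalize $\xi^1=\mathbf1$. For each sign vector with $\xi_i^2=\xi_i^3=-1$, flip a fraction $f>2/3$ of its copies. This makes $fN/4$ errors. Start at $x=as$ with $a$ close to one.

By symmetry, only the first three overlaps are nonzero. Let $x_+,x_0,x_-$ be the averages of $x$ over the pixels with $\xi_i^2+\xi_i^3=2,0,-2$. Up to $M/(2N)$, the fields on these three classes are

$$\frac{3x_++2x_0-x_-}{4},\qquad \frac{x_++2x_0+x_-}{4},\qquad \frac{-x_++2x_0+3x_-}{4}.$$

Consider the region $x_+,x_0\ge a$ and $x_-\le-a(2f-1)$, which contains the start. There the first two fields are at least $(3a-1)/4>0$. The third is at most $(2+2a-6af)/4<0$. The region is invariant, so recognition fails.

### D. The exponent in Theorem 2

Let $N=2^M$ and let each sign vector occur once. Then $\delta=\sqrt{M/N}$ is exponentially small in $n=M-1$. Put $S=\sum_{j\ge2}\xi^j$ and $s=\operatorname{sgn}(k\xi^1+S)$, where $k+n$ is odd and $1\le k\le\sqrt n$.

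Let $S_n$ denote a sum of $n$ independent signs. Comparing neighboring binomial coefficients gives

$$p_2=\dots=p_M=\Pr(S_{n-1}=k)\asymp n^{-1/2},\qquad p_1=\Pr(|S_n|<k)=kp_2\big(1+O(k^2/n)\big). \tag{22}$$

Choose $k\sim c_0n^{1/3}$ with a small constant $c_0$. Then $p_1/(|p_\perp|_\nu+\delta^{1/7})\to\infty$ for every $\nu>3$. We show that recognition nevertheless fails.

By symmetry $Q_2=\dots=Q_M$, so $b^3=O(n^{-1/2})$ in (15). Lemma 3 gives $r(t_0)\asymp c_0n^{-1/6}$. Reaching $\sigma=n^2$ takes time $\tau=O(\log n)$, during which (15) changes $r$ by $O(n^{-1/2}\log n)$. At that point

$$|Q_1|<(k_1+\tfrac12)Q_2 \tag{23}$$

for some positive integer $k_1\le Cc_0n^{1/3}$ with $k_1+n$ odd.

On the face $Q_1=(k_1+\frac12)Q_2$, every $\xi_i\cdot Q$ has the sign of $k_1\xi_i^1+S_i$ and modulus at least $Q_2/2$. Moreover $Q_2\ge\sigma/(2\sqrt n)$, while $|u_i^0|+|w_i|\le\delta+\delta^{3/2}\sigma$. Thus $x=\operatorname{sgn}(k_1\xi^1+S)$ up to $O(e^{-n})$ in each pixel. By (22), $\dot Q_2>0$ and

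$$\dot Q_1/\dot Q_2=k_1+O(k_1^3/n)+o(1)<k_1+\tfrac12$$

if $c_0$ is small. The other face is symmetric, so (23) holds forever. Recognition would instead give $\dot Q=(1,0,\dots,0)+O(\delta)$ for large $t$, which contradicts (23). ∎

## VI. Discussion

For random patterns, the worst-case guarantees compare as follows.

| Network and start | Number of patterns | Errors always corrected |
|---|---|---|
| MONACO, saturated [1] | $M=O(\sqrt N)$ | fewer than $N/(2M)$ |
| Discrete Hopfield model [5] | $M<N/(4\log N)$ | $0.024N$ |
| MONACO, rest state (R) | $1\ll M\le(1-\varepsilon)N/(2\log N)$ | $(1/4-o(1))N$ |

The last row concerns a given target. It holds for all targets together at half that load.

Lemma 5 alone gives a radius proportional to $N$ for saturated starts. Theorem 1 also applies at a sufficiently small fixed load $M/N$, where the residual error is $O(M/N)$. In particular the loading rate of MONACO, which was not determined in [1], is positive.

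Several ingredients have precedents. Energy barriers around stored patterns are due to Newman [6] and Komlós and Paturi [5], and the capacity scale is that of McEliece et al. [4]. The rest state acts much like temperature, which destabilizes mixture states [3]. Selection of the largest initial coordinate by a polynomial nonlinearity is familiar from tensor power iteration [10].

Lemma 2 uses Esseen's smoothing method; see [11] for its use with weighted sums. Approximate proportionality between the first Fourier coefficients of a regular halfspace and its weights appears in [12]. The contribution here is to show that a weak input on an unbiased state turns these mechanisms into an optimal worst-case guarantee for the unchanged Hebbian dynamics.

## VII. Summary & Outlook

With a suitable initialization, MONACO returns the nearest stored pattern whenever that pattern leads by a small gap. This raises the guaranteed number of correctable errors from at most $N/(2M)$ to the optimal $(1/4-o(1))N$, and extends the guarantee to the error-free capacity. Without a rest state, the sum of competing overlaps can still be replaced by their $\ell^3$ norm, and that exponent is optimal.

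The results are asymptotic, and the exponent $25$ has not been optimized. Like (1), they concern the averaged, noise-free equation. The proof bounds the time needed to enter the ball of Lemma 5 by $C\log(1/\delta)+\exp(C\gamma^{-4})$. Practical constants, and the influence of phase noise at small gaps, remain open.

## Appendix A: Proof of Lemma 2

Put $\Delta(k)=\sum_j\sin^2(kq_j)$. We use $|\cos y|\le e^{-(\sin^2y)/2}$, independence, and the Cauchy–Schwarz inequality. They give

$$|\mathbb Ee^{ikV}|\le e^{-\Delta/2},\qquad |\mathbb E\eta e^{ikV}|\le\sqrt\Delta\,e^{(1-\Delta)/2},\qquad |\mathbb EU^2e^{ikV}|\le(1+e\Delta)e^{-\Delta/2}.$$

All three are at most $Ce^{-k^2/16}$ for $|k|\le T$.

The Fejér kernel $T^{-1}\int_{-T}^T(1-|k|/T)e^{iky}dk$ is nonnegative, and it is at least $1/2$ for $|y|\le1/T$. Integrating a translate of it against $1+U^2$ proves (9) for $|I|\le1/T$. Longer intervals are covered by such intervals.

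Choose a smooth even function $\chi$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The function

$$S(y)=\frac2\pi\int_0^1\chi(k)\sin(ky)\frac{dk}{k}$$

is odd, and its derivative is a Schwartz function of integral $2$. Hence $|S(y)-\operatorname{sgn}y|\le C/(1+y^2)$.

Sum (9) over intervals of length $1/T$. This shows that replacing $\operatorname{sgn}(V+\theta)$ by $S(T(V+\theta))$ changes the left side of (10) by $O(1/T)$. For $k\le k_0$,

$$\mathbb E\eta_j\sin\big(k(V+\theta)\big)=\cos(k\theta)\phi(k)\tan(kq_j).$$

The frequencies $k_0\le k\le T$ contribute $O(e^{-k_0^2/16})$. This proves (10).

The bounds (11) are trivial for $b>1/2$. Otherwise take $k_0=1/b$ and $T=1/(2b^3)$. The hypothesis holds because $\sin^2y\ge y^2-|y|^3$. For $k\le k_0$, Taylor's formula gives

$$\big|(\tan kq_j)_j-kq\big|\le Ck^3b^3,\qquad |\phi(k)-e^{-k^2/2}|\le Ck^3b^3e^{-k^2/2}.$$

Insert these into (10) and use $\frac2\pi\int_0^\infty\cos(k\theta)e^{-k^2/2}dk=2\varphi(\theta)$. ∎

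## Appendix B: The initial states

Write $h_i=\xi_i\cdot Q$ and $\sigma=|Q|$. The addition formula gives

$$|\tanh(y+h)-\tanh y-\tanh h|\le|\tanh y|\,|\tanh h|. \tag{24}$$

**The start $u^0=\delta s$.** For binary $s$ with $|p|\ge2\delta^{1/2}$, admissibility with $\beta=1$ follows directly from (24) and (6).

**Initialization (R).** Put $g=M^{-1/2}(1,\dots,1)$, so that $u^0=\delta(g\cdot\xi+\gamma s)$. By (5), $u^0$ is within $C\delta^{1.45}$ in $\|\cdot\|$ of a vector whose entries are at most $2\delta R$ in modulus. Therefore

$$m^0=\delta\big(g+\gamma p+O(\delta^{0.45})\big).$$

This gives (16) and $|m^0|\asymp\delta$. By (24) and (6), the left side of (8) with $\beta=1$ is at most

$$C(\delta R+\delta^{0.45})\min(1,\sigma)+C\delta^{1.45}.$$

Since $0.45>3/7$, the start is admissible.

**Initialization (P).** Put $\mu=\sqrt{M/N}$ and $L=\gamma\mu$. By assumption, $\mu\le\delta\le\mu^{4/5}$.

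The variable $\zeta_i$ has density $\pi^{-1}\operatorname{sech}y$ and variance $\pi^2/4$. Hence $\|u^0\|\le2$ except with probability $C/N$. The integral $\mathbb E(1+a\cos\vartheta)^{-1}=(1-a^2)^{-1/2}$ gives

$$\mathbb E\tanh(\zeta_i+h)=\tanh(h/2).$$

Thus the variables

$$Z_i(h)=\tanh(\zeta_i+Ls_i+h)-\tanh\big((Ls_i+h)/2\big)$$

are independent and centered.

Put $g=(2/\mu)\langle\xi\cos\vartheta\rangle$. The quadratic form $|g|^2$ has mean $2$ and variance at most $C\operatorname{tr}(G^2)/M^2\le C/M$. Hoeffding's inequality gives $\Pr(|g_j|>M^{-2/5})\le2e^{-M^{1/5}/8}$. So $g$ satisfies the conditions in (16) except with probability $C/M$.

The variables $Z_i(0)-\cos\vartheta_i$ are centered and bounded by $2L$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere, which needs at most $5^M$ points. This gives $|\langle\xi(Z(0)-\cos\vartheta)\rangle|\le CL\mu$ except with probability $2e^{-M}$. Hence

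$$m^0=\tfrac\mu2\big(g+\gamma p+O(\mu)\big),\qquad |m^0|\asymp\mu .$$

It remains to prove (8) with $\beta=1/2$. Let $D_i=Z_i(h_i)-Z_i(0)$. These variables are independent, centered, and bounded by $4\min(1,|h_i|)$. Clipping $U$ at $R$ in (5) gives

$$\langle U^2\min(1,h^2)\rangle\le C\min(1,R^2\sigma^2+\delta^{0.9}).$$

The ball $|Q|\le\omega^{-2}$ has a $\mu^2$-net with at most $e^{CMR}$ points, and $\langle\xi D\rangle$ is $C$-Lipschitz in $Q$. Apply Hoeffding's inequality on this net and on the net of the sphere. Except with probability $2e^{-M}$, throughout the ball,

$$|\langle\xi D\rangle|\le C\mu R^{3/2}\min(1,\sigma+\delta^{0.45})+C\mu^2 .$$

By (24) and (6), the remaining deterministic error in (8) is at most $C(L+\delta^{0.45})\min(1,\sigma)$. Since $|m^0|\asymp\mu$, both errors are small enough for (8). ∎

## Appendix C: Proof of Proposition 1

Put $D^2=\sup_v\langle U^2\rangle$. The covariance estimate for independent isotropic subgaussian rows [13, Theorem 4.6.1] gives $\mathbb ED^2\le C$. It also gives $\sup_v|\langle U^2\rangle-1|\le C\sqrt{M/N}$ except with probability $2e^{-M}$.

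The other test functions are signed sums of at most three functions $U1_H$ or $|U|1_H$, where $H$ is a halfspace. Halfspaces have VC dimension $M+1$. For any probability measure, their indicators therefore have an $L^2$ net of radius $\varepsilon$ and size $(C/\varepsilon)^{CM}$ [13, Theorem 8.3.18].

First take an $\varepsilon$-net of the vectors $v$. For each of its points, apply this bound to the measure proportional to $U_i^2$. This covers our functions by $(C/\varepsilon)^{CM}$ balls of radius $\varepsilon D$ in $\|\cdot\|$. Symmetrization and Dudley's entropy integral then bound the expected supremum of $|\langle f\rangle-\mathbb Ef|$ by $C\sqrt{M/N}$.

For a supremum of sums of independent centered variables $X_{i,f}$, the variance is at most

$$\mathbb E\sup_f\sum_iX_{i,f}^2+\sup_f\sum_i\mathbb EX_{i,f}^2$$

[14, Theorem 11.1]. Here this is at most $C/N$. Chebyshev's inequality proves the discrepancy claim.

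Finally, $\kappa_i=1+(M-2)/(2N)+N^{-1}S$, where $S$ is a sum of $(M-1)(N-1)$ independent signs. For $M\ge2$, Hoeffding's inequality gives

$$\Pr(\kappa_i<\varepsilon/4)\le\exp\big(-(1-\varepsilon/4)^2N/(2M)\big).$$

The case $M=1$ is immediate. A union bound over the pixels, or over pixels and patterns, proves the margin claims, since $\delta\to0$. ∎
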